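\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\artanh}{artanh}

\title{The Overfitting Time of AdaBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaBoost is known to be consistent if it is stopped after $n^{1-\epsilon}$ rounds, where $n$ is the sample size. With linear base classifiers, it is known to fit all training labels after $O(n^2\log n)$ rounds. Bartlett and Traskin asked what happens in between. This paper shows that AdaBoost with halfspaces in $\R^d$, $d\ge2$, stopped at round $T_n$, is universally consistent if and only if $T_n\to\infty$ and $T_n=o(n^{1+1/d})$. Later rounds never repair the damage. For every noisy distribution with a bounded density on $[0,1]^d$, the excess classification error stays above a positive constant at all rounds beyond $Cn^{1+1/d}$, with probability tending to one. For a general base class, the admissible number of rounds is bounded from below in terms of combinatorial discrepancy. This gives the optimal exponent $1+1/V$ for VC dimension $V\ge2$, and the optimal exponent $2$ for decision trees of fixed size. The proofs adapt a method for showing that neural network training is slow, with the label noise in the role of the target that is hard to learn.
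\end{abstract}

\section{Introduction}
AdaBoost~\cite{FS} builds a weighted vote of simple classifiers, adding one in each round. It is famously slow to overfit, and its test error often remains stable long after the vote has become very large. This behavior has been studied through margins~\cite{SFBL,KP}, through convex risk minimization~\cite{Breiman,LV,Zhang}, and through interpolation~\cite{MW,WOBM}. A basic quantitative question is how many rounds can be run on $n$ examples if the classification error is to converge to the Bayes error.

Bartlett and Traskin~\cite{BT} proved that $n^{1-\epsilon}$ rounds are safe, for every $\epsilon\in(0,1)$ and every sufficiently rich base class of finite VC dimension. They also pointed out that AdaBoost with linear classifiers fits the whole sample within $O(n^2\log n)$ rounds~\cite{MM1}, and they left the range between these two bounds as an open problem. Even the upper end of the range needs an argument, since a rule that fits noisy labels can still be consistent~\cite{DGK}. Indeed, it has been argued that AdaBoost succeeds by confining the effect of each noisy label to a very small region~\cite{WOBM}. On the real line, running AdaBoost forever is known to be inconsistent~\cite{Jiang02}, but that argument depends on the ordering of the line.

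Our approach comes from a different subject. Na and Yang~\cite{NY}, building on~\cite{EW,WE}, prove that gradient flow needs a very long time to fit certain smooth functions with a shallow neural network. They first use energy dissipation to bound the norm that the network can reach by time $t$. They then exhibit a quadrature error functional that is small on every neuron but large on a fooling function adapted to the nodes. The functional averages over small balls around the nodes, so it is bounded in $L^2$ and gives information about the population error. Together, these steps turn the accuracy of a quadrature rule into a lower bound on training time.

The label noise of a sample is also a function adapted to a set of nodes, and a lower bound on the time needed to fit it is a guarantee against overfitting. In these terms, the range of~\cite{BT} corresponds to the Monte Carlo accuracy $n^{-1/2}$. One may therefore ask whether the true overfitting time is set by the accuracy of the \emph{best} signed quadrature rule, which for halfspaces is $n^{-1/2-1/(2d)}$. The following theorem shows that it is.

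\begin{theorem}\label{informal}
Let $d\ge2$, and run AdaBoost with halfspaces in $\R^d$ for $T_n$ rounds on $n$ independent examples. The classification error converges in probability to the Bayes error for every distribution if and only if
\[
T_n\to\infty\qquad\text{and}\qquad T_n/n^{1+1/d}\to0 .
\]
\end{theorem}

The criterion has no logarithmic gap. It concerns the original algorithm, without shrinkage or regularization, and it holds however ties between base classifiers are broken. The formal statement is Theorem~\ref{exact}.

The paper contains the following results.
\begin{itemize}
\item Theorem~\ref{safe} proves consistency for $o\big((n/\disc_H(n))^2\big)$ rounds, where $\disc_H$ is the combinatorial discrepancy of the base class $H$. For VC dimension $V\ge2$, this extends the range of~\cite{BT} from $n^{1-\epsilon}$ to $o(n^{1+1/V})$.
\item Theorem~\ref{forever} shows that overfitting with halfspaces is harmful and permanent in every fixed dimension $d\ge2$. It applies to every noisy distribution with a bounded density on the cube, and to all rounds beyond $Cn^{1+1/d}$ simultaneously. Its main ingredient is Lemma~\ref{spikes}: a vote whose norm is within a constant factor of the interpolation threshold cannot fit the sample by thin spikes.
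\item Theorem~\ref{exact} gives the exact criterion for halfspaces. Theorem~\ref{trees} locates the threshold for decision trees of fixed size at $n^2$, up to logarithmic factors.
\end{itemize}

We know of no earlier proof that AdaBoost is universally consistent after a superlinear number of rounds, and of no earlier proof that it is inconsistent for all noisy distributions with a bounded density on a cube of dimension $d\ge2$. The second statement is proved here only for halfspaces.

\section{Related Works}
\subsection{Consistency of boosting}
Breiman~\cite{Breiman} analyzed the population version of AdaBoost, and Jiang~\cite{Jiang04} proved that a consistent stopping time exists under regularity conditions. Consistency is known for norm-constrained variants~\cite{LV}, restricted step sizes~\cite{ZY}, and the logistic loss~\cite{Tel}. The observation that the norm of the vote grows like $\sqrt t$ while the risk stays bounded below already appears in~\cite{BRZ,BT}. Lemma~\ref{energy} and the first case of Lemma~\ref{compare} are versions of estimates in those papers and in~\cite{SFBL}. Their short proofs are included.

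\subsection{Discrepancy and margins}
The discrepancy of $n$ points with respect to halfspaces has worst-case order $n^{1/2-1/(2d)}$, by Alexander~\cite{Alex} and Matou\v{s}ek~\cite{Mat95}. Mannor and Meir~\cite{MM2} used Alexander's method to construct linear weak learners, and Lemma~\ref{edge} is a version of that idea for random points. Alon, Gonen, Hazan and Moran~\cite{AGHM} used discrepancy to bound the number of points that votes can shatter with a given margin. We use their argument in Lemma~\ref{cover}. For VC classes, related uniform bounds follow from the entropy of convex hulls~\cite{KP}. Such bounds give no information once the norm is large enough to interpolate the sample, which is the regime of Lemma~\ref{spikes}.

\subsection{Interpolation in fixed dimension}
Rakhlin and Zhai~\cite{RZ} proved that minimum-norm interpolation with the Laplace kernel is inconsistent in fixed dimension. Haas et al.~\cite{Haas} extended this to Sobolev estimators of nearly minimal norm. Theorem~\ref{forever} follows their general plan, which is to bound the norm through nearest-neighbor distances and then exclude thin spikes. Their second step uses the continuity of Sobolev functions. Votes of halfspaces are discontinuous and can oscillate far below the sample spacing, so a different argument is needed here. For boosting in dimension proportional to the sample size, see~\cite{LS}.

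\section{Setup}
We use the following notation.
\begin{itemize}
\item $Q=[0,1]^d$ and $[m]=\{1,\dots,m\}$. The Euclidean norm is $|\cdot|$, and the $1$-norm is $|\cdot|_1$.
\item $\pi_b(z)=\max\{-b,\min\{z,b\}\}$, applied to vectors coordinatewise, and $\sgn(0)=1$.
\item $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are independent with law $P$ on $\mathcal X\times\{-1,1\}$, and $\eta(x)=\Pp(Y=1\mid X=x)$.
\item $L(f)=\Pp(\sgn f(X)\ne Y)$ and $R(f)=\E e^{-Yf(X)}$. Their infima over measurable functions are $L^*$ and $R^*$. The empirical risk is $R_n(f)=\frac1n\sum_{i\le n}e^{-Y_if(X_i)}$.
\item A base class $H$ is a set of functions $\mathcal X\to\{-1,1\}$. For $f\in\spn H$, the norm $\|f\|$ is the infimum of $\sum_j|a_j|$ over finite representations $f=\sum_ja_jh_j$ with $h_j\in H$.
\item $H_d$ consists of the constants $\pm1$ and the functions that equal $1$ on an open or closed halfspace of $\R^d$ and $-1$ elsewhere.
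\item $\mathcal T_{d,\ell}$ consists of the $\pm1$-valued decision trees on $\R^d$ with at most $\ell$ leaves and splits of the form $x_j\le a$.
\end{itemize}
The discrepancy of $H$ is
\[
\disc_H(n)=\sup_{m\le n}\ \sup_{x_1,\dots,x_m\in\mathcal X}\ \min_{w\in\{-1,1\}^m}\ \sup_{h\in H}\Big|\sum_{i=1}^m w_ih(x_i)\Big| .
\]

AdaBoost starts from $f_0=0$. In round $t\ge1$, it forms the probability vector $p_t(i)\propto e^{-Y_if_{t-1}(X_i)}$ and computes the \emph{edge}
\[
\gamma_t=\max_{h\in H\cup(-H)}\sum_{i=1}^np_t(i)Y_ih(X_i)\in[0,1].
\]
It selects a maximizer $h_t$ by an arbitrary measurable rule and sets
\[
f_t=f_{t-1}+\alpha_th_t,\qquad \alpha_t=\artanh\gamma_t .
\]
The value $\gamma_t=1$ occurs only if one member of $H\cup(-H)$ classifies the whole sample correctly. We then call the sample \emph{degenerate} and set $f_t=h_1$ for all $t\ge1$. If $L^*>0$ and $H$ has finite VC dimension, the uniform law of large numbers shows that this has probability tending to zero. For a nondegenerate sample, the dissipated energy is
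\[
E_t=-\log R_n(f_t).
\]

A deterministic sequence $(T_n)$ of positive integers is \emph{universally consistent} for $H$ if $L(f_{T_n})\to L^*$ in probability for every $P$. We say that $H$ is \emph{rich} for $P$ if $\inf_{u\in\spn H}R(u)=R^*$, which is the approximation assumption of~\cite{BT}. We use the calibration inequality~\cite{Zhang,BJM}
\begin{equation}\label{calib}
L(f)-L^*\le\sqrt{2(R(f)-R^*)}.
\end{equation}
Suprema over votes are assumed to be measurable. For $H_d$ and $\mathcal T_{d,\ell}$, this holds after completing the probability space. The phrase ``with high probability'' means with probability tending to one as the sample size grows, with $d$ and $P$ fixed.

\section{Main Theorems}
The first theorem bounds the overfitting time from below for an arbitrary base class.

\begin{theorem}\label{safe}
Let $H$ be rich for $P$. Suppose that $t_n\le T_n$, $t_n\to\infty$, and $T_n\disc_H(n)^2/n^2\to0$. Then
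\[
\max_{t_n\le t\le T_n}L(f_t)\to L^*\qquad\text{almost surely.}
\]
\end{theorem}

The convergence is uniform in $t$, so it also covers any data-dependent stopping rule with values in $[t_n,T_n]$.

\begin{corollary}\label{classes}
The conclusion of Theorem~\ref{safe} holds for $t_n\to\infty$, $t_n\le T_n$, in each of the following cases.
\begin{enumerate}
\item[(a)] $H$ is rich for $P$ and has VC dimension $V\ge2$, and $T_n=o(n^{1+1/V})$.
\item[(b)] $H=H_d$ with $d\ge2$, $P$ is arbitrary, and $T_n=o(n^{1+1/d})$.
\item[(c)] $H=\mathcal T_{d,\ell}$ with $\ell\ge d+1$, $P$ is arbitrary, and $T_n=o(n^2/\log^{2d-1}n)$.
\end{enumerate}
\end{corollary}

The next theorem describes what happens after the range in (b) ends.

\begin{theorem}\label{forever}
Let $H=H_d$ with $d\ge2$. Suppose that $X$ has a bounded density on $Q$ and that $\Pp\big(\eta(X)\notin\{0,\frac12,1\}\big)>0$. There are constants $c,C>0$, depending only on $d$ and $P$, such that
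\[
\Pp\Big(\inf_{t\ge Cn^{1+1/d}}L(f_t)\ge L^*+c\Big)\to1 .
\]
\end{theorem}

No smoothness of $\eta$ is required. The value $\frac12$ is excluded because every prediction is optimal where $\eta=\frac12$.

\begin{remark}
The exponent in Corollary~\ref{classes}(a) is optimal for every $V\ge2$. Take $d=V$, and let $H$ consist of the functions $\sgn(x_d-\sum_{j<d}a_jx_j-b)$. This class has VC dimension $d$. Every member of $H_d$ is an almost everywhere limit of members of $H\cup(-H)$, so $H$ is rich whenever $X$ has a density. The classes $H\cup(-H)\subset H_d$ induce the same labelings on finite sets. A run over $H$ is therefore a run over $H_d$, and Theorem~\ref{forever} applies.
\end{remark}

The constant $C$ in Theorem~\ref{forever} depends on $P$. For universal consistency, even an arbitrarily small multiple of $n^{1+1/d}$ rounds is too many.

\begin{theorem}\label{exact}
Let $d\ge2$. A sequence $(T_n)$ is universally consistent for $H_d$ if and only if $T_n\to\infty$ and $T_n=o(n^{1+1/d})$. If $\limsup_nT_n/n^{1+1/d}>0$, then consistency fails for a distribution in which $X$ is uniform on $Q$ and $\eta$ is constant.
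\end{theorem}

For trees, the critical exponent does not depend on the dimension.

\begin{theorem}\label{trees}
Let $d\ge1$ and $\ell\ge d+1$. A sequence $T_n\to\infty$ is universally consistent for $\mathcal T_{d,\ell}$ if $T_n=o(n^2/\log^{2d-1}n)$. It is not universally consistent if $T_n>2n^2\log n$ for infinitely many $n$.
\end{theorem}

The new part of Theorem~\ref{trees} is the first assertion. The second is the one-dimensional phenomenon of~\cite{Jiang02}, which we prove in a form that allows any tie-breaking rule.

\section{Key Lemmas}
\subsection{Growth of the norm along AdaBoost}
In this subsection the sample is nondegenerate. The first lemma plays the role of the second moment estimate in~\cite{NY}.

\begin{lemma}\label{energy}
For $0\le s<t$,
\[
E_t=\sum_{k\le t}\log\cosh\alpha_k\ge\frac12\sum_{k\le t}\gamma_k^2,
\qquad
\|f_t-f_s\|\le\sqrt{2(t-s)E_t}+E_t .
\]
If $\gamma_k\ge\gamma>0$ for all $k\le t$, then $g=2f_t/E_t$ satisfies $\|g\|\le4/\gamma$, and $Y_ig(X_i)\ge1$ for all but at most $ne^{-E_t/2}$ indices.
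\end{lemma}

\begin{proof}
The first assertion follows from
\[
R_n(f_k)/R_n(f_{k-1})=\cosh\alpha_k-\gamma_k\sinh\alpha_k=1/\cosh\alpha_k=\sqrt{1-\gamma_k^2}.
\]
If $z=\log\cosh\alpha$, then $d\alpha/dz=(1-e^{-2z})^{-1/2}\le1+(2z)^{-1/2}$, so $\alpha\le\sqrt{2z}+z$. Summing over $s<k\le t$ and applying the Cauchy--Schwarz inequality gives the second assertion.

Since $\tanh$ is concave on $[0,\infty)$, we have $\log\cosh\alpha_k\ge\alpha_k\gamma_k/2$. Hence $\|f_t\|\le2E_t/\gamma$. Finally, every index with $Y_ig(X_i)<1$ contributes more than $e^{-E_t/2}$ to $nR_n(f_t)=ne^{-E_t}$.
\end{proof}

Unless much energy has been dissipated, a late iterate is nearly as good as any vote of bounded norm, and as any bounded perturbation of itself.

\begin{lemma}\label{compare}
For $B,\epsilon>0$ there is $T_0=T_0(B,\epsilon)$ with the following property. If $T\ge T_0$, $E_T\le B$ and $\|u\|\le B$, then
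\[
R_n(f_T)\le e^\epsilon\min\{R_n(u),\,R_n(f_T+u)\}.
\]
The inequality $R_n(f_T)\le e^\epsilon R_n(u)$ holds also when $E_T>B$.
\end{lemma}

\begin{proof}
Suppose that $R_n(f_T)>e^\epsilon R_n(\bar f)$, where $\bar f=u$ or $\bar f=f_T+u$. For $t\le T$, the monotonicity of the risk and Jensen's inequality give
\[
e^{-\epsilon}>\frac{R_n(\bar f)}{R_n(f_{t-1})}=\sum_ip_t(i)e^{-Y_i(\bar f-f_{t-1})(X_i)}\ge e^{-\gamma_t\|\bar f-f_{t-1}\|}.
\]
By Lemma~\ref{energy}, $\|\bar f-f_{t-1}\|\le2B+\sqrt{2Bk}$, where $k=t$ in the first case and $k=T-t+1$ in the second. In both cases,
\[
B\ge E_T\ge\frac{\epsilon^2}2\sum_{k=1}^T\big(2B+\sqrt{2Bk}\big)^{-2}.
\]
The series diverges, so this is impossible for large $T$. The last assertion follows from $R_n(u)\ge e^{-B}$.
\end{proof}

\subsection{Complexity estimates from signed quadrature}
A set $U\subset[-1,1]^m$ is said to \emph{$a$-shatter} $J\subset[m]$ if there are levels $(r_i)_{i\in J}$ such that, for every $\sigma\in\{-1,1\}^J$, some $u\in U$ satisfies $\sigma_i(u_i-r_i)\ge a$ for all $i\in J$. Mendelson and Vershynin~\cite[Theorem 1]{MV} proved that there are absolute constants $c_0,C_0>0$ with the following property. If $0<\epsilon<1$ and $U$ does not $c_0\epsilon$-shatter any set with more than $k$ elements, then $U$ has an $\epsilon$-net of size at most $(2/\epsilon)^{C_0k}$ for the norm $m^{-1/2}|\cdot|$. The symbols $c_0,C_0$ keep this meaning throughout.

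\begin{lemma}\label{cover}
Let $\mathcal V\subset\R^m$ be finite, $K>0$ and $0<\epsilon<1$. Suppose that every $J\subset[m]$ with $|J|>k$ supports a vector $w$ such that
\[
K\max_{v\in\mathcal V}|\langle w,v\rangle|<c_0\epsilon|w|_1 .
\]
Then $U=\{\pi_1(z):z\in K\operatorname{conv}(\mathcal V\cup-\mathcal V)\}$ has an $\epsilon$-net of size at most $(2/\epsilon)^{C_0k}$ for the norm $m^{-1/2}|\cdot|$.
\end{lemma}

\begin{proof}
Suppose that $U$ $c_0\epsilon$-shatters a set $J$ with $|J|>k$, and take the corresponding $w$. Apply shattering to $\sigma_i=\sgn w_i$ and to $-\sigma$. Since $\pi_1$ is nondecreasing and $1$-Lipschitz, we obtain $z,z'\in K\operatorname{conv}(\mathcal V\cup-\mathcal V)$ with $\sigma_i(z_i-z_i')\ge2c_0\epsilon$ on $J$. Then
$2c_0\epsilon|w|_1\le\langle w,z-z'\rangle\le2K\max_v|\langle w,v\rangle|$, a contradiction.
\end{proof}

\begin{lemma}\label{ulln}
Fix $b\ge1$. If $K_n\disc_H(n)/n\to0$, then
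\[
\Delta_n:=\sup_{\|g\|\le K_n}\big(R(\pi_bg)-R_n(\pi_bg)\big)\to0\qquad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ and the sample, and let $\mathcal V=\{(h(X_i))_{i\le n}:h\in H\}$. Every $J\subset[n]$ supports a sign vector $w$ with $|w|_1=|J|$ and $\max_v|\langle w,v\rangle|\le\disc_H(n)$. Thus Lemma~\ref{cover} applies with $K=K_n$ and $k=K_n\disc_H(n)/(c_0\epsilon)=o(n)$.

The resulting set $U$ contains the vectors $(\pi_bg(X_i)/b)_{i\le n}$ with $\|g\|\le K_n$. By the finite class lemma, its Rademacher complexity is at most $\epsilon+\sqrt{2C_0k\log(2/\epsilon)/n}$. The maps $z\mapsto e^{\pm bz}$ are $be^b$-Lipschitz on $[-1,1]$. Symmetrization and contraction~\cite[Chapter 26]{SSBD} therefore give $\limsup_n\E\Delta_n\le2be^b\epsilon$, so $\E\Delta_n\to0$. Changing one example changes $\Delta_n$ by at most $e^b/n$. McDiarmid's inequality and the Borel--Cantelli lemma complete the proof.
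\end{proof}

\subsection{The edge of halfspaces on a random sample}
For halfspaces, the discrepancy bound is attained by a random sample, uniformly over all weights and labels. The proof of the next lemma is in Appendix~\ref{appedge}.

\begin{lemma}\label{edge}
Let $d\ge2$, and let $X$ have a density on $Q$ bounded by $\Gamma$. There is $c_1=c_1(d,\Gamma)>0$ such that, with high probability,
\[
\max_{h\in H_d}\Big|\sum_{i=1}^nw_ih(X_i)\Big|^2\ge c_1n^{-1-1/d}\,|w|_1^2\qquad\text{for all }w\in\R^n .
\]
On this event, $\gamma_t^2\ge c_1n^{-1-1/d}$ in every round.
\end{lemma}

\subsection{Votes of critical norm have no thin spikes}
By Lemmas~\ref{energy} and~\ref{edge}, a late iterate can be rescaled to have norm $O(n^{1/2+1/(2d)})$ and margin one on most of the sample. A ball of this radius can realize arbitrary signs at the sample points, so uniform convergence fails on it. The \emph{differences} of its elements across very short pairs of points nevertheless have low complexity. This follows from the next lemma, which is proved in Appendix~\ref{apppairs}.

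\begin{lemma}\label{pairs}
Let $d\ge2$ and $\rho,\kappa\in(0,1]$. Let $z_1,z_1',\dots,z_m,z_m'\in\R^d$ be distinct, and suppose that each $h\in H_d$ has $h(z_i)\ne h(z_i')$ for at most $\rho m^{1-1/d}$ indices. Then every $J\subset[m]$ with $|J|\ge\kappa m$ supports a vector $w\neq0$ such that
\[
\max_{h\in H_d}\Big|\sum_{i\in J}w_i\big(h(z_i)-h(z_i')\big)\Big|
\le\frac{C_d}{\kappa}\sqrt{\rho\log\frac e{\rho\kappa}}\;m^{-\frac12-\frac1{2d}}\,|w|_1 ,
\]
where $C_d$ depends only on $d$.
\end{lemma}

The factor in front of $m^{-1/2-1/(2d)}$ tends to zero with $\rho$ and contains no $\log m$. Consequently, the constant $A$ below may be arbitrarily large.

\begin{lemma}\label{spikes}
Let $d\ge2$, and let $Z_1,\dots,Z_m$ be independent with a law $\nu$ whose density on $Q$ is bounded by $\Gamma$. For $A>0$ and $\beta\in(0,1)$, there is $c_2=c_2(d,\Gamma,A,\beta)>0$ such that the following holds with high probability. Every $g\in\spn H_d$ with
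\[
\|g\|\le Am^{\frac12+\frac1{2d}}\qquad\text{and}\qquad\#\{i:g(Z_i)\le-1\}\ge\beta m
\]
satisfies $\nu(g<0)\ge c_2$.
\end{lemma}

The proof is in Appendix~\ref{appspikes}. As in~\cite{EW,NY}, each sample point is replaced by an average over a region whose diameter is a small multiple of $m^{-1/d}$, and these averages are controlled by the population measure. A vote with thin spikes would then single out many sample points from their random neighbors. Lemma~\ref{pairs} shows that there are too few essentially different votes for this to happen.

\section{Proofs of the Main Theorems}
Theorem~\ref{safe} uses Lemmas~\ref{energy}--\ref{ulln}. The inconsistency statements for halfspaces also use Lemmas~\ref{edge} and~\ref{spikes}.

\subsection{Proof of Theorem~\ref{safe}}
\begin{proof}
Fix $b\ge1$ and $\epsilon>0$, and choose $u\in\spn H$ with $R(u)\le R^*+\epsilon$. For a nondegenerate sample, put $g_t=f_t$ if $E_t\le b$, and $g_t=(b/E_t)f_t$ otherwise. For a degenerate sample, put $g_t=bh_1$. In all cases, $g_t$ has the same sign as $f_t$. Lemma~\ref{energy} gives
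\[
\|g_t\|\le K_n:=\sqrt{2bT_n}+b\qquad(t\le T_n).
\]
If $E_t>b$, Jensen's inequality gives $R_n(g_t)\le R_n(f_t)^{b/E_t}=e^{-b}$. For a degenerate sample, $R_n(g_t)=e^{-b}$. In the remaining case, Lemma~\ref{compare} gives $R_n(g_t)\le e^\epsilon R_n(u)$ for all $t\ge t_n$, once $n$ is large. Since $e^{-\pi_b(z)}\le e^{-z}+e^{-b}$, we obtain
\[
\max_{t_n\le t\le T_n}R(\pi_bg_t)\le e^\epsilon R_n(u)+2e^{-b}+\Delta_n .
\]
The assumption on $T_n$ implies $K_n\disc_H(n)/n\to0$. Hence $\Delta_n\to0$ almost surely by Lemma~\ref{ulln}. Also $R_n(u)\to R(u)$ almost surely. By~\eqref{calib},
\[
\limsup_n\max_{t_n\le t\le T_n}\big(L(f_t)-L^*\big)^2\le2\big(e^\epsilon(R^*+\epsilon)+2e^{-b}-R^*\big)
\]
almost surely. Let $\epsilon\to0$ and $b\to\infty$ along sequences.
\end{proof}

\subsection{Proof of Corollary~\ref{classes}}
\begin{proof}
Repeated points can be paired off with opposite signs, so it suffices to bound the discrepancy of distinct points.

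Matou\v{s}ek~\cite{Mat95} proved the following for fixed $V>1$ and $C$. If a set system induces at most $Cm^V$ subsets on every set of $m$ points, then any $n$ points can be given signs whose sum over each set of the system is $O(n^{1/2-1/(2V)})$. Apply this to the sets $\{h=1\}$ together with $\mathcal X$. The hypothesis holds in case (a) by Sauer's lemma. It holds in case (b) with $V=d$, because halfspaces induce $O(m^d)$ subsets on $m$ points. In both cases, $\disc_H(n)=O(n^{1/2-1/(2V)})$.

Nikolov~\cite{Nik} proved that any $n$ points in $\R^d$ can be given signs whose sum over each axis-parallel box is $O(\log^{d-1/2}n)$. A tree is a signed sum of at most $\ell$ indicators of boxes. Thus $\disc_H(n)=O(\log^{d-1/2}n)$ in case (c).

Richness in (b) and (c) is standard, and we recall the reason. The risk $R$ is continuous under uniformly bounded, almost sure convergence, and $R^*$ is its infimum over bounded functions. By successive limits of this kind, step functions of linear forms yield trigonometric polynomials, then compactly supported continuous functions, and then all bounded measurable functions. This proves richness of $H_d$. The span of $\mathcal T_{d,d+1}$ contains the indicators of orthants, hence of half-open boxes, and the same argument applies.
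\end{proof}

\subsection{Proof of Theorem~\ref{forever}}
\begin{proof}
After exchanging the labels if necessary, there is $\tau>0$ such that
\[
G=\{x\in Q:\tfrac12+\tau\le\eta(x)\le1-\tau\}
\]
has probability $q>0$. We use only strict signs of $f_t$, so the convention for $\sgn(0)$ is irrelevant. Let $\nu$ be the law of $X$ given $X\in G$, which has a bounded density. Let $m$ be the number of sample points in $G$. With high probability, the sample is nondegenerate, the event of Lemma~\ref{edge} holds, $m\ge qn/2$, and at least $\tau qn/2$ sample points in $G$ have label $-1$.

Choose $C$ with $e^{-Cc_1/4}\le\tau q/4$, and let $t\ge Cn^{1+1/d}$. Then $E_t\ge Cc_1/2$. By Lemma~\ref{energy}, $g=2f_t/E_t$ satisfies
\[
\|g\|\le\frac4{\sqrt{c_1}}\,n^{\frac12+\frac1{2d}}\le\frac8{q\sqrt{c_1}}\,m^{\frac12+\frac1{2d}},
\qquad
\#\{i:X_i\in G,\ g(X_i)\le-1\}\ge\frac{\tau q}4\,m .
\]
Given the set of indices with $X_i\in G$, these points are independent with law $\nu$. Apply Lemma~\ref{spikes} with $A=8/(q\sqrt{c_1})$ and $\beta=\tau q/4$. Its event does not depend on $t$. Therefore, with high probability, $\nu(f_t<0)\ge c_2$ for all $t\ge Cn^{1+1/d}$. For these $t$,
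\[
L(f_t)-L^*\ge\E\big[(2\eta(X)-1)\mathbf 1\{X\in G,\ f_t(X)<0\}\big]\ge2\tau qc_2 ,
\]
where the expectation is over $X$ alone.
\end{proof}

\subsection{Proof of Theorem~\ref{exact}}
\begin{proof}
Sufficiency is Corollary~\ref{classes}(b).

Suppose that $T_n\le T$ for infinitely many $n$. A vote of at most $T$ halfspaces changes its prediction at most $T$ times along a line. Let $X$ be uniform on $T+2$ collinear points with alternating deterministic labels. Then $L^*=0$, while $L(f_{T_n})\ge1/(T+2)$ for these $n$.

Now suppose that $T_n\ge an^{1+1/d}$ along a subsequence, where $a>0$, and restrict $n$ to this subsequence. Let $X$ be uniform on $Q$ and let $c_1=c_1(d,1)$. Put $\lambda=1-e^{-ac_1/2}$, and let $Y$ be independent of $X$ with $\Pp(Y=-1)=\frac12-\frac\lambda{16}$. With high probability, the sample is nondegenerate, the event of Lemma~\ref{edge} holds, and the fraction of negative labels is at least $\frac12-\frac\lambda8$. Work on this event, and write $f=f_{T_n}$ and $E=E_{T_n}$. Then $E\ge ac_1/2$, that is,
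\begin{equation}\label{drop}
R_n(f)\le1-\lambda .
\end{equation}
We claim that, for large $n$, some positive multiple $g$ of $f$ satisfies
\begin{equation}\label{claim}
\|g\|\le\frac{80}{\lambda\sqrt{c_1}}\,n^{\frac12+\frac1{2d}},\qquad\#\{i:g(X_i)\le-1\}\ge\frac{\lambda n}{10}.
\end{equation}

If $E>4$, take $g=2f/E$. Lemma~\ref{energy} gives the norm bound, and shows that $g(X_i)\le-1$ for at least $(\frac38-e^{-2})n\ge n/10$ indices.

If $E\le4$, take $g=10f/\lambda$. The norm bound again follows from Lemma~\ref{energy}. Suppose that the second part of~\eqref{claim} fails. Write $R_n(f)=R_++R_-$, where $R_\pm$ is the contribution of the examples with label $\pm1$. Then
\[
R_-\ge\Big(\frac12-\frac\lambda8-\frac\lambda{10}\Big)e^{-\lambda/10}\ge\frac12-\frac{13\lambda}{40}.
\]
Together with~\eqref{drop}, this gives $R_--R_+\ge7\lambda/20\ge(\lambda/3)R_n(f)$. For the constant $s=\artanh(\lambda/3)<1$, we obtain
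\[
R_n(f-s)=R_n(f)\cosh s-(R_--R_+)\sinh s\le R_n(f)\sqrt{1-\lambda^2/9}\le e^{-\lambda^2/18}R_n(f).
\]
For large $n$, this contradicts Lemma~\ref{compare} with $B=4$, $\epsilon=\lambda^2/20$ and $u=-s$. This proves~\eqref{claim}.

By Lemma~\ref{spikes}, with high probability the set $\{x\in Q:f(x)<0\}$ has volume at least $c_2$. Hence $L(f)-L^*\ge\lambda c_2/8$ with high probability along the subsequence.
\end{proof}

\subsection{Proof of Theorem~\ref{trees}}
\begin{proof}
The first assertion is Corollary~\ref{classes}(c). For the second, let $X$ be uniform on a unit segment of the first coordinate axis, and let $Y$ be independent of $X$ with $\Pp(Y=-1)=\frac13$. With high probability the sample is nondegenerate. Number its points in order along the segment. On the sample, the indicator of any one point is half the difference of two trees with two leaves. Thus $\gamma_t\ge\max_ip_t(i)\ge1/n$. For $T>2n^2\log n$, Lemma~\ref{energy} gives $R_n(f_T)<1/n$, so $Y_if_T(X_i)>0$ for all $i$.

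A tree changes sign at most $\ell-1$ times along the segment, and every labeling of the sample with at most $\ell-1$ sign changes is realized by a tree. We claim that each $h_t$ is constant on $[X_i,X_{i+1}]$ whenever $Y_i=Y_{i+1}$. If $h_t(X_i)\ne h_t(X_{i+1})$, correcting the misclassified one of these two points does not increase the number of sign changes. If the two values agree but $h_t$ is not constant between them, then $h_t$ has at most $\ell-3$ sign changes on the sample, and any misclassified point can be corrected. In both cases the edge increases strictly, contrary to the choice of $h_t$.

It follows that $f_T<0$ on every gap between two consecutive negative examples. The expected total length of these gaps is $\frac{n-1}{9(n+1)}$. Therefore $\E L(f_T)-L^*\ge\frac1{27}-o(1)$.
\end{proof}

\section{Conclusion}
The number of rounds that AdaBoost can safely run is governed by the accuracy of signed quadrature on its base class. For halfspaces in $\R^d$, $d\ge2$, the threshold is exactly $n^{1+1/d}$, and beyond it the excess error does not return to zero. For trees of fixed size, the threshold for universal consistency is $n^2$ up to logarithmic factors. Three questions remain open.

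\textbf{Trees and full-dimensional data:} The counterexample in Theorem~\ref{trees} is supported on a line. We do not know whether AdaBoost with trees, run forever, is consistent when $X$ has a density in dimension $d\ge2$. Theorem~\ref{forever} therefore does not rule out the explanation of~\cite{WOBM} for trees.

\textbf{Growing dimension:} Our lower bound on the excess error deteriorates rapidly with $d$. Its true dependence on $d$ would determine how fast the dimension must grow for overfitting to become harmless.

\textbf{Other losses:} Lemmas~\ref{cover}, \ref{edge}, \ref{pairs} and~\ref{spikes} do not involve the loss. We expect the same threshold for logistic boosting, but this requires substitutes for Lemmas~\ref{energy} and~\ref{compare}.

\begin{thebibliography}{99}
\small
\bibitem{Alex} R. Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10, 1990.
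\bibitem{AGHM} N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. \emph{STOC}, 2021.
\bibitem{BJM} P. L. Bartlett, M. I. Jordan, J. D. McAuliffe. Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.} 101, 2006.
\bibitem{BT} P. L. Bartlett, M. Traskin. AdaBoost is consistent. \emph{J. Mach. Learn. Res.} 8, 2007.
\bibitem{BRZ} P. J. Bickel, Y. Ritov, A. Zakai. Some theory for generalized boosting algorithms. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{Breiman} L. Breiman. Population theory for boosting ensembles. \emph{Ann. Statist.} 32, 2004.
\bibitem{DGK} L. Devroye, L. Gy\"orfi, A. Krzy\.zak. The Hilbert kernel regression estimate. \emph{J. Multivariate Anal.} 65, 1998.
\bibitem{EW} W. E, S. Wojtowytsch. Kolmogorov width decay and poor approximators in machine learning: shallow neural networks, random feature models and neural tangent kernels. \emph{Res. Math. Sci.} 8, 2021.
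\bibitem{FS} Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. System Sci.} 55, 1997.
\bibitem{Gia} A. Giannopoulos. On some vector balancing problems. \emph{Studia Math.} 122, 1997.
\bibitem{Haas} M. Haas, D. Holzm\"uller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
\bibitem{Jiang02} W. Jiang. On weak base hypotheses and their implications for boosting regression and classification. \emph{Ann. Statist.} 30, 2002.
\bibitem{Jiang04} W. Jiang. Process consistency for AdaBoost. \emph{Ann. Statist.} 32, 2004.
\bibitem{KP} V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.} 30, 2002.
\bibitem{LS} T. Liang, P. Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. \emph{Ann. Statist.} 50, 2022.
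\bibitem{LV} G. Lugosi, N. Vayatis. On the Bayes-risk consistency of regularized boosting methods. \emph{Ann. Statist.} 32, 2004.
\bibitem{MM1} S. Mannor, R. Meir. Weak learners and improved rates of convergence in boosting. \emph{NIPS} 13, 2001.
\bibitem{MM2} S. Mannor, R. Meir. On the existence of linear weak learners and applications to boosting. \emph{Machine Learning} 48, 2002.
\bibitem{Mat95} J. Matou\v{s}ek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.} 13, 1995.
\bibitem{MatBook} J. Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{MW} D. Mease, A. Wyner. Evidence contrary to the statistical view of boosting. \emph{J. Mach. Learn. Res.} 9, 2008.
\bibitem{MV} S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 2003.
\bibitem{NY} S. Na, H. Yang. Curse of dimensionality in neural network optimization. arXiv:2502.05360, 2025.
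\bibitem{Nik} A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika} 63, 2017.
\bibitem{RZ} A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.
\bibitem{SFBL} R. E. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.} 26, 1998.
\bibitem{SSBD} S. Shalev-Shwartz, S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{Sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem{Tel} M. Telgarsky. Boosting with the logistic loss is consistent. \emph{COLT}, 2013.
\bibitem{WE} S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. \emph{IEEE Trans. Artif. Intell.} 1, 2020.
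\bibitem{WOBM} A. J. Wyner, M. Olson, J. Bleich, D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{Zhang} T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Ann. Statist.} 32, 2004.
\bibitem{ZY} T. Zhang, B. Yu. Boosting with early stopping: convergence and consistency. \emph{Ann. Statist.} 33, 2005.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{edge}}\label{appedge}
We first prove a deterministic inequality of Alexander's type~\cite{Alex}.

\begin{lemma}\label{alex}
Let $x_1,\dots,x_n\in Q$ be distinct, $n\ge2$, and let $\delta_i=\min_{j\ne i}|x_i-x_j|$. There is $c_d>0$, depending only on $d$, such that for all $w\in\R^n$,
\[
\max_{h\in H_d}\Big|\sum_{i=1}^nw_ih(x_i)\Big|^2\ge c_d\sum_{i=1}^nw_i^2\delta_i\ge c_d\,|w|_1^2\Big(\sum_{i=1}^n\delta_i^{-1}\Big)^{-1}.
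\]
\end{lemma}

\begin{proof}
The second inequality is the Cauchy--Schwarz inequality. For the first, let $D=\max_h|\sum_{i\ge1}w_ih(x_i)|$. Add the point $x_0=(-1,\dots,-1)$ with weight $w_0=-\sum_{i\ge1}w_i$. Then $|w_0|\le D$, and $|x_0-x_i|\ge\sqrt d\ge\delta_i$ for $i\ge1$.

Let $h(x)=\sgn(\langle\omega,x\rangle-b)$, where $\omega$ is uniform on the unit sphere and $b$ is independent and uniform on $[-\sqrt d,\sqrt d]$. For $|x|,|y|\le\sqrt d$, we have $\E h(x)h(y)=1-b_d|x-y|$ with a constant $b_d>0$. Since the weights sum to zero,
\begin{equation}\label{dist}
4D^2\ge\E\Big(\sum_{i=0}^nw_ih(x_i)\Big)^2=-b_d\sum_{i,j=0}^nw_iw_j|x_i-x_j| .
\end{equation}

Take a smooth radial function $\phi\ge0$ supported in the open unit ball, with $\|\phi\|_{L^2}=1$. Let $\Phi(z)=\int\phi(y)\phi(y-z)\,dy$. Then $\Phi$ is radial and compactly supported, $0\le\Phi\le1$, and $1-\Phi(z)=O(|z|^2)$. By scaling,
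\[
\int_0^\infty\big(1-\Phi(z/r)\big)\,dr=a_d|z|,\qquad0<a_d<\infty .
\]
The bumps $\phi_{r,i}=r^{-d/2}\phi((\cdot-x_i)/r)$ have inner products $\Phi((x_i-x_j)/r)$. Using again that the weights sum to zero, we get
\[
-a_d\sum_{i,j=0}^nw_iw_j|x_i-x_j|=\int_0^\infty\Big\|\sum_{i=0}^nw_i\phi_{r,i}\Big\|_{L^2}^2dr .
\]
If $i\ge1$ and $2r\le\delta_i$, the support of $\phi_{r,i}$ is disjoint from the supports of all other bumps. The right-hand side is therefore at least $\frac12\sum_{i\ge1}w_i^2\delta_i$. Combining this with~\eqref{dist} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{edge}]
By Lemma~\ref{alex}, it suffices to show that $\sum_i\delta_i^{-1}\le Cn^{1+1/d}$ with high probability. Here $C$ denotes constants depending only on $d$ and $\Gamma$. Put $r=n^{-1/d}$ and
\[
k(x,y)=|x-y|^{-1}\mathbf 1\{r^3\le|x-y|\le r\}.
\]
The probability that two sample points are closer than $r^3$ is at most $Cn^2r^{3d}=C/n$. Outside this event,
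\[
\sum_i\delta_i^{-1}\le\frac nr+\Sigma,\qquad\text{where }\Sigma=\sum_{i\ne j}k(X_i,X_j).
\]
Since $d\ge2$, integration in polar coordinates gives, uniformly in $x$,
\[
\E k(x,X)\le Cr^{d-1}=\frac C{nr},\qquad
\E k(x,X)^2\le C\int_{r^3}^ru^{d-3}\,du\le\frac{C\log n}{nr^2}.
\]
Thus $\E\Sigma\le Cn/r$. Terms with disjoint pairs of indices are independent, so
\[
\operatorname{Var}\Sigma\le Cn^2\,\frac{\log n}{nr^2}+Cn^3\,\frac1{(nr)^2}=o\big((n/r)^2\big).
\]
Since $n/r=n^{1+1/d}$, Chebyshev's inequality gives the required bound. For the statement about edges, take $w_i=p_t(i)Y_i$.
\end{proof}

\section{Proof of Lemma~\ref{pairs}}\label{apppairs}
The proof combines the chaining of~\cite{Mat95} with the Gaussian balancing argument of Gluskin and Giannopoulos; see~\cite{Gia}. It uses two known results.
\begin{itemize}
\item \emph{The packing lemma} of Haussler, in the form for shatter functions~\cite[Section 5.3]{MatBook}. Fix $N$ points in $\R^d$, $d\ge2$, and $0<\Delta\le N$. A family of halfspaces in which any two members differ on more than $\Delta$ of the points has $O((N/\Delta)^d)$ members, with a constant depending only on $d$.
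\item \emph{\v{S}id\'ak's inequality}~\cite{Sidak}. If $\xi_1,\dots,\xi_k$ are centered and jointly Gaussian, then $\Pp(|\xi_j|\le a_j\text{ for all }j)\ge\prod_j\Pp(|\xi_j|\le a_j)$.
\end{itemize}

\begin{proof}
Let $N=|J|$, and consider the finite set
\[
\mathcal V=\Big\{\tfrac12\big(h(z_i)-h(z_i')\big)_{i\in J}:h\in H_d\Big\}.
\]
It contains $0$, and its elements have norm at most $r_0=(\rho m^{1-1/d})^{1/2}$. If two halfspaces differ on $\Delta$ of the $2m$ points, the corresponding vectors satisfy $|v-v'|^2\le2\Delta$.

Let $r_k=2^{-k}r_0$ and $\mathcal V_0=\{0\}$. For $k\ge1$, let $\mathcal V_k$ be a maximal subset of $\mathcal V$ with pairwise distances greater than $r_k$. Since $(m/r_0^2)^d=\rho^{-d}m$, the packing lemma gives
\[
|\mathcal V_k|\le B_d\,4^{kd}\rho^{-d}m
\]
for some $B_d\ge1$ depending only on $d$. Fix $k_*$ with $\mathcal V_{k_*}=\mathcal V$. For $1\le k\le k_*$ and $v\in\mathcal V_k$, choose $v'\in\mathcal V_{k-1}$ with $|v-v'|\le r_{k-1}$, and call $v-v'$ a link of level $k$. There are at most $|\mathcal V_k|$ such links. Every element of $\mathcal V$ is a sum of one link from each level.

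Define $\lambda_k>0$ by
\[
e^{-\lambda_k^2/2}=\frac{2^{-k-2}\kappa\rho^d}{B_d4^{kd}},
\qquad\text{so that}\qquad
\lambda_k\le B_d'\sqrt{k\log\frac e{\rho\kappa}} .
\]
Let $w$ be a standard Gaussian vector in $\R^J$. For a link $y$ of level $k$, the inequality $|\langle w,y\rangle|\le\lambda_kr_{k-1}$ fails with probability at most $e^{-\lambda_k^2/2}\le\frac12$. These failure probabilities sum to at most $\kappa m/4\le N/4$. By \v{S}id\'ak's inequality and the bound $1-p\ge e^{-2p}$ on $[0,\frac12]$, all the inequalities hold together with probability at least $e^{-N/2}$.

On the other hand, bounding the Gaussian density by its maximum gives
\[
\Pp(|w|_1\le N/10)\le(2\pi)^{-N/2}\frac{(N/5)^N}{N!}\le\Big(\frac e{5\sqrt{2\pi}}\Big)^N<e^{-N}.
\]
Hence there is a vector $w$ with $|w|_1>\kappa m/10$ and
\[
\max_{v\in\mathcal V}|\langle w,v\rangle|\le\sum_{k\ge1}\lambda_kr_{k-1}\le B_d''\sqrt{\rho\log\frac e{\rho\kappa}}\;m^{\frac12-\frac1{2d}} .
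\]
This proves the lemma with $C_d=20B_d''$.
\end{proof}

\section{Proof of Lemma~\ref{spikes}}\label{appspikes}
\begin{proof}
Let $K=Am^{1/2+1/(2d)}$ and $\mathcal G=\{g\in\spn H_d:\|g\|\le K\}$. Set
\[
M=\lceil8/\beta\rceil,\qquad\epsilon=\frac\beta{16M^2},
\]
and choose $\kappa\in(0,1]$ with $C_0\kappa M^2\log(2/\epsilon)\le\beta^2/64$. Next choose $\rho\in(0,1]$ so small that
\begin{equation}\label{rho}
A\,\frac{C_d}\kappa\sqrt{\rho\log\frac e{\rho\kappa}}<c_0\epsilon ,
\end{equation}
where $C_d$ is the constant of Lemma~\ref{pairs}. Let $s\in(0,1)$ be a constant to be fixed in Step 1, and put
\[
\Lambda=\frac{4M}\beta\big(1+(2/s)^d\big),\qquad c_2=\frac\beta{8M\Lambda}.
\]
Partition $Q$ into $\lceil m^{1/d}/s\rceil^d$ congruent cubes, called cells. There are at most $(2/s)^dm$ cells, each of diameter at most $\delta=\sqrt d\,sm^{-1/d}$. We ignore cells of $\nu$-measure zero. Let $S_i$ be the cell containing $Z_i$, and let $N_S$ be the number of sample points in a cell $S$.

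\medskip\noindent\textbf{Step 1: Typical samples.} We show that both of the following hold with high probability.
\begin{enumerate}
\item[(i)] Every hyperplane meets the closure of $S_i$ for at most $\rho m^{1-1/d}$ indices $i$.
\item[(ii)] $W:=\sum_S\big(N_S-\Lambda m\nu(S)\big)_+\le\beta m/(8M)$.
\end{enumerate}

A hyperplane that meets the closure of $S_i$ passes within distance $\delta$ of $Z_i$. Discretizing the unit normal and the offset gives a family of slabs of width $6\delta$, of size polynomial in $m$, with the following property. For every hyperplane meeting $Q$, one of the slabs contains all points of $Q$ within distance $\delta$ of that hyperplane. Each slab has $\nu$-measure at most $C'sm^{-1/d}$, where $C'=C'(d,\Gamma)$. Fix $s$ so that $2C's\le\rho$. By the Chernoff bound, a given slab contains more than $\rho m^{1-1/d}$ sample points with probability at most $\exp(-\rho m^{1-1/d}/6)$. Since $d\ge2$, a union bound proves (i).

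For (ii), use $(a-b)_+\le a^2/(4b)$ and $\E N_S^2\le m^2\nu(S)^2+m\nu(S)$ to obtain
\[
\E W\le\sum_S\frac{m\nu(S)+1}{4\Lambda}\le\frac{\beta m}{16M}.
\]
Changing one sample point changes $W$ by at most $1$, so McDiarmid's inequality proves (ii).

\medskip\noindent\textbf{Step 2: A thin spike identifies the sample point.} Put $Z_i^1=Z_i$. Given the sample, draw auxiliary points $Z_i^2,\dots,Z_i^M$ from $\nu(\cdot\mid S_i)$, all independently. Almost surely, all points of this array are distinct. For $g\in\mathcal G$, $i\in[m]$ and $j\in[M]$, define
\[
\psi_g(i,j)=\min_{l\ne j}\Big(\pi_1\big(g(Z_i^l)-g(Z_i^j)\big)\Big)_+\in[0,1].
\]
This number is positive only if $Z_i^j$ is the unique minimizer of $g$ in row $i$. Therefore
\begin{equation}\label{one}
\sum_{j=1}^M\psi_g(i,j)\le1 .
\end{equation}

Let $\mathcal B$ be the event that (i) and (ii) hold but the conclusion of the lemma fails. Fix a sample in $\mathcal B$ and a vote $g$ that violates the conclusion, and let $F=\{g<0\}$. The conditional expectation of the number of auxiliary points in $F$ is at most
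\[
M\sum_SN_S\,\nu(F\mid S)\le M\big(\Lambda m\nu(F)+W\big)\le\frac{\beta m}4 .
\]
With conditional probability at least $\frac12$, at most $\beta m/2$ auxiliary points lie in $F$. In that case, at least $\beta m/2$ rows satisfy $g(Z_i^1)\le-1$ and $g(Z_i^l)\ge0$ for all $l\ge2$. These rows have $\psi_g(i,1)=1$. Consequently,
\begin{equation}\label{ghost}
\Pp(\mathcal B)\le2\,\Pp\Big(\text{(i) holds and }\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\psi_g(i,1)\ge\frac\beta2\Big).
\end{equation}
Given $S_1,\dots,S_m$, the entries of the array are independent and are identically distributed within each row. Condition (i) depends only on $S_1,\dots,S_m$. The probability on the right of~\eqref{ghost} is therefore unchanged if $\psi_g(i,1)$ is replaced by $\psi_g(i,j_i)$, where $j_1,\dots,j_m$ are uniform on $[M]$ and independent of each other and of the array.

\medskip\noindent\textbf{Step 3: Too few votes can do so.} Fix an array satisfying (i), and fix $j\ne l$. If a halfspace separates $Z_i^j$ from $Z_i^l$, its boundary meets the closure of $S_i$. Thus Lemma~\ref{pairs} applies to the pairs $(Z_i^l,Z_i^j)$. By~\eqref{rho}, the hypothesis of Lemma~\ref{cover} holds with $k=\kappa m$ for the vectors $(h(Z_i^l)-h(Z_i^j))_{i\le m}$, $h\in H_d$. It follows that the set
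\[
\Big\{\Big(\pi_1\big(g(Z_i^l)-g(Z_i^j)\big)\Big)_{i\le m}:g\in\mathcal G\Big\}
\]
can be partitioned into at most $(2/\epsilon)^{C_0\kappa m}$ parts of diameter at most $2\epsilon$ for the norm $m^{-1/2}|\cdot|$. The same diameter bound holds for the smaller norm $m^{-1}|\cdot|_1$.

Take the common refinement of the induced partitions of $\mathcal G$ over all pairs $(j,l)$. By the choice of $\kappa$, it has at most $e^{\beta^2m/64}$ parts. If $g$ and $g'$ lie in the same part, then
\begin{equation}\label{osc}
\frac1m\sum_{i=1}^m\max_j|\psi_g(i,j)-\psi_{g'}(i,j)|\le2\epsilon M^2=\frac\beta8 .
\end{equation}
Choose one representative from each part. For a fixed representative $g$, the variables $\psi_g(i,j_i)$ are independent and lie in $[0,1]$. By~\eqref{one}, their means are at most $1/M\le\beta/8$. By Hoeffding's inequality, their average exceeds $\beta/4$ with probability at most $e^{-\beta^2m/32}$. A union bound and~\eqref{osc} now give
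\[
\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\psi_g(i,j_i)\le\frac{3\beta}8<\frac\beta2
\]
except with probability at most $e^{-\beta^2m/64}$. By~\eqref{ghost}, $\Pp(\mathcal B)\le2e^{-\beta^2m/64}$. Together with Step 1, this proves the lemma.
\end{proof}

\end{document}
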